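# Locally Optimal Bayesian Networks for Multi-Relational Data Need Not Exist under the Normalized BIC Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network (BN) structures are commonly learned by changing one edge at a time until no change helps. For multi-relational data, Schulte and Gholami proposed to guide this search by the *normalized gain*, which compares two structures instead of scoring one. We show that the basic guarantees of local search do not survive their upgrade of BIC. A database with three binary nodes can have no locally optimal structure. For one fixed network with six nodes, there is none with probability tending to one as two equally large samples grow. Deciding whether a local optimum exists is NP-complete for binary nodes, two populations and one relationship. Deciding whether greedy hill climbing from the empty graph halts, under a fixed rule for orienting tied edges, is PSPACE-hard even when the second population has two members. For binary nodes and populations of size $N$, the smallest tolerance that always admits an approximate local optimum lies between $\Omega(1/\log^2 N)$ and $O(1/\log N)$.

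## 1 Introduction

Learning a BN structure requires a model selection criterion and a search procedure. For i.i.d. data the criterion is a score, and the search inherits three guarantees from it. A local optimum exists, hill climbing halts, and an approximate local optimum can be found in polynomial time.

In a relational database, the sample size of a node depends on its parents. Schulte and Gholami [2017] therefore replace the score by a *gain function*, which evaluates two neighboring structures at the sample size of the larger one. They intend it for use in standard edge-by-edge search. Their analysis, however, concerns one comparison at a time. This paper asks how far the upgrade extends from single comparisons to the search. For BIC, we find that all three guarantees are lost, the third unless P = NP.

**Contributions.** We prove the following for the normalized BIC gain.

1. A local optimum need not exist, even with three nodes. For a fixed six-node network, the failure persists in the large-sample limit of subgraph sampling (Proposition 1, Theorem 1).
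2. For binary nodes and populations of size $N\ge256$, ignoring gains up to $2/\log N$ always restores existence. With three populations, a tolerance of order $1/\log^2N$ can be necessary (Theorem 2).
3. For binary attributes and one relationship, deciding whether a local optimum exists is NP-complete (Theorem 3).
4. In the same setting, with a fixed rule for orienting tied edges, deciding whether greedy hill climbing halts is PSPACE-hard (Theorem 4).

**Paper Organization.** After related work and notation, we define the search problem and give the three-node example. We then state the existence results and the complexity results. The appendices contain the proofs.

## 2 Related Work

**Relational Model Selection.** The closest work is [Schulte and Gholami, 2017]. They observe that the penalized gain is not a difference of single-model scores, but do not study the consequences for search. Jensen and Neville [2002] showed that relational linkage reduces the effective sample size and biases feature selection. That effect is one ingredient of Theorem 1. Sample sizes that vary with the structure also arise with incomplete data [Bodewes and Scutari, 2020; Liu and Constantinou, 2022].

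**Complexity of Structure Learning.** Finding a globally optimal BN is NP-hard [Chickering, 1996; Chickering *et al.*, 2004]. Meek [2001] reduced Hamiltonian path to finding an optimal path model, and we reduce from the same problem. Nielsen *et al.* [2003] study the local optima of BN scores. Ordyniak and Szeider [2013] prove W[1]-hardness of searching for an improvement within $k$ edge changes. These results concern scores, for which a local optimum always exists. Our lower bounds hold for single edge changes on explicitly listed databases. To our knowledge, they are the first nonexistence and hardness results for local search with a relational gain function.

**Dynamics Without a Potential.** The contrast between scores and gains parallels that between potential games [Monderer and Shapley, 1996] and general games. Simulating a space-bounded machine by improvement dynamics is an established technique [Fabrikant and Papadimitriou, 2008]. In our setting, the gains must be those of an actual database, and nodes influence each other's choices only through acyclicity.

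## 3 Background and Notation

**Relational Data.** A database lists a finite sample from each population and the values of each functor on the sampled individuals. The **nodes** are first-order terms such as $Young(User)$ or $Likes(User,Movie)$. Drawing one sampled individual for each population variable, uniformly and independently, defines the **database distribution** of the nodes. Entropy $H$ and conditional mutual information $I$ refer to this distribution. Logarithms are to base 2.

For a node set $F$, the **local sample size** $n(F)$ is the product of the sample sizes of the population variables occurring in $F$. A **user–movie database** has $N$ users and $M$ movies. Its nodes are attributes of $User$ and one relationship $R(User,Movie)$. Thus $n(F)=NM$ if $R\in F$, and $n(F)=N$ otherwise.

**The Normalized Gain.** Let $|X|$ be the number of values of node $X$, and let $\lambda(n)=(\log n)/(2n)$. Suppose that $X$ has parent set $P$. By [Schulte and Gholami, 2017, Table 2 and Observation 4.1], the normalized BIC gain of adding $Y\to X$ is

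$$\Delta(X,Y\mid P)=I(X;Y\mid P)-(|X|-1)(|Y|-1)\Big(\prod_{Z\in P}|Z|\Big)\,\lambda\big(n(P\cup\{X,Y\})\big).\tag{1}$$

This is symmetric in $X$ and $Y$. We call the subtracted term the **penalty**. For binary nodes it equals $2^{|P|}\lambda(n(P\cup\{X,Y\}))$. Deleting the edge again has gain $-\Delta(X,Y\mid P)$. The gain of a reversal is that of the deletion plus that of the opposite addition.

## 4 Multi-Relational Model Search

A **move** adds, deletes or reverses one edge of a directed acyclic graph (DAG) and leaves it acyclic.

**Definition 1** *A DAG is an **$\varepsilon$-local optimum** if no move has gain greater than $\varepsilon$. For $\varepsilon=0$ it is a **local optimum**.*

**Greedy hill climbing** starts from the empty graph and makes a move of largest gain for as long as that gain is positive. When the two orientations of a new edge tie, it takes the lower-numbered node as the parent. Other ties are broken arbitrarily.

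**Comparison With Single-Model Scores.** If all local sample sizes are equal, then (1) is a difference of i.i.d. BIC scores divided by the sample size. So a local optimum exists and hill climbing halts. On $d$ binary nodes this score is never positive, and the empty graph scores at least $-2d$. Hence greedy hill climbing reaches an $\varepsilon$-local optimum within $2d/\varepsilon$ moves. This covers every user–movie database with one movie.

**Sinks.** Call a node **restless** if, whatever its parent set, adding or deleting some parent has positive gain when acyclicity is ignored. A **sink** is a node without children. Changing the parents of a sink never creates a cycle, which gives the following.

**Observation 4.1** *If a DAG has a restless sink, then some addition or deletion is a move with positive gain.*

**Example.** Table 1 describes a database with 100 users and 100 movies.

| $Young$ | $Female$ | Users | Pairs with $Likes=1$ |
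|---|---|---|---|
| 1 | 1 | 30 | 1600 of 3000 |
| 1 | 0 | 20 | 1000 of 2000 |
| 0 | 1 | 20 | 1000 of 2000 |
| 0 | 0 | 30 | 1400 of 3000 |

Table 1: A database without a local optimum.

Write $X,Y$ for the attributes in either order, $R$ for $Likes$, and $h$ for binary entropy. Then

$$I(X;R)=1-h(0.52),\quad I(X;Y)=1-h(0.6),\quad I(R;X,Y)=0.6\,(1-h(8/15)).$$

The chain rule gives Table 2.

| Comparison | Information | Penalty | Gain |
|---|---|---|---|
| $X,R$ | 1.154 | 0.664 | $+0.49$ |
| $X,Y$ given $R$ | 28.665 | 1.329 | $+27.34$ |
| $X,R$ given $Y$ | 0.771 | 1.329 | $-0.56$ |
| $X,Y$ | 29.049 | 33.219 | $-4.17$ |

Table 2: Gains for the database of Table 1, in units of $10^{-3}$ bits.

**Proposition 1** *The database of Table 1 has no local optimum.*

*Proof.* Every step in the cycle of parent sets $\emptyset,\{R\},\{R,Y\},\{Y\},\emptyset$ for $X$ has positive gain. So both attributes are restless, and $R$ is the only sink of any local optimum. By the third row of Table 2, $R$ has at most one parent. The graph must then be $Y\to X\to R$. By the fourth row, deleting $Y\to X$ has positive gain. ∎

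Three nodes are necessary, since with two nodes all comparisons use the same sample size.

## 5 Theoretical Existence Analysis

One might hope that enough data removes the problem. In **subgraph sampling**, individuals are drawn independently from a fixed network, and all functor values among them are observed.

**Theorem 1** *There is a fixed user–movie network with five attributes, each having at most four values, with the following property. Under subgraph sampling with $N\to\infty$ and $M/\log N\to\infty$, with probability tending to one, every DAG admits an addition or deletion with positive gain.*

*The conclusion also holds for any positive penalty function $\lambda$ in (1), provided that $N,M\to\infty$, $N\lambda(N)\to\infty$ and $N\lambda(NM)\to0$.*

Appendix A gives the proof. Chance dependencies among user attributes carry information of order $1/N$. They are rejected at sample size $N$ and accepted at sample size $NM$. So a node that takes the relationship as a parent goes on to collect further parents. These make the relationship redundant, and once it is dropped, they are dropped too.

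The database frequencies in Theorem 1 converge, as Schulte and Gholami assume. A locally consistent gain would eventually reject every addition to, and every deletion from, a minimal I-map of the limit distribution. Their local consistency theorem therefore does not hold under subgraph sampling. Case 1 of its proof applies i.i.d. arguments to groundings that are not independent.

A second possible remedy is to ignore small gains.

**Theorem 2** *Let all nodes be binary.*

1. *In any schema, if every population has at least $N\ge256$ sampled individuals, then a $(2/\log N)$-local optimum exists.*
2. *There is a constant $c>0$ such that, for all large $N$, some database with three populations of size $N$ and $O(\log N)$ nodes has no $(c/\log^2N)$-local optimum.*

Appendix C gives the proof. The necessary tolerance is thus inverse polylogarithmic in $N$, although the penalty per parameter is at most $(\log N)/(2N)$.

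## 6 Computational Complexity Analysis

A third remedy would be to return a local optimum whenever there is one. The next theorem rules out doing so in polynomial time, by any method, unless P = NP.

**Theorem 3** *For user–movie databases with binary nodes and $M=N$, deciding whether a local optimum exists is NP-complete. It is NP-hard even to distinguish databases that have a local optimum from those that have no $N^{-2}$-local optimum. Both statements hold with or without reversals.*

Appendix D gives the proof. All attributes are made restless, so all must be ancestors of the relationship. The penalties then leave room only for graphs that trace out a Hamiltonian path. With one movie, by contrast, an $N^{-2}$-local optimum is always found within $2dN^2$ moves.

Adding a second movie already lets the search perform general computation.

**Theorem 4** *For user–movie databases with binary nodes and $M=2$, deciding whether greedy hill climbing halts is PSPACE-hard. There are also such databases, with $d$ nodes and $d^{O(1)}$ users, on which it halts only after $2^{\Omega(d)}$ moves. Both statements hold with or without reversals, on runs in which parent sets have bounded size and every move gains $\Omega(1/N)$.*

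Appendix E gives the proof. Parent sets store the states of finite automata, and acyclicity provides mutual exclusion between neighboring automata. Dropping and retaking the relationship lets an automaton return to an earlier state through improving moves alone.

## 7 Conclusion and Future Work

The normalized BIC gain evaluates each pair of neighboring structures on a common scale, but these evaluations can be jointly incompatible. Local optima may be absent, their existence is hard to decide, and greedy search can simulate polynomial-space computation. A phased or tabu search can be forced to stop, but its output then need not be locally optimal. Our results concern unrestricted edge moves, and make no claim about the constrained learn-and-join search used in Schulte and Gholami's experiments.

Theorem 2 leaves a logarithmic gap. The network of Theorem 1 has deterministic dependencies, and we do not know whether a strictly positive one exists.

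## A Nonexistence in the Large-Sample Limit (Theorem 1)

Each user has independent fair bits $\sigma_1,\sigma_2,u_1,\dots,u_5$, and each movie has a fair bit $z$. With $\theta=\sigma_1\oplus\sigma_2$, the nodes are

$$X_1=(\sigma_1,u_1),\quad X_2=(\sigma_1,u_2),\quad X_3=(\sigma_2,u_3),\quad X_4=(\sigma_2,u_4),\quad X_5=u_5,\quad R=\theta z.$$

Call $X_1,X_2$ **twins**, and likewise $X_3,X_4$. A set of attributes is **full** if it meets both pairs of twins. Let $P$ be a set of attributes, and let $X,Y$ denote distinct attributes outside $P$. With probability tending to one, the following hold for all of the finitely many choices.

**(a)** *If $X$ and $Y$ are independent given $P$ in the generating distribution $p$, then $\Delta(X,Y\mid P)<0$.*

Let $\hat p$ be the empirical distribution of the attributes. Then $I(X;Y\mid P)\le \mathrm{KL}(\hat p\,\|\,p)\le\chi^2(\hat p\,\|\,p)/\ln2$. The last quantity has expectation $O(1/N)=o(\lambda(N))$.

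**(b)** *If $P$ is full, then $\Delta(Y,R\mid P)<0$.*

The set $P$ determines $\theta$. Given $P$, the node $R$ depends only on the movie and $Y$ only on the user. The information is therefore exactly zero.

**(c)** *If $P$ is not full, then $\Delta(Y,R\mid P)>0$ and $\Delta(X,Y\mid P\cup\{R\})>0$.*

Consider the stratum where all bits of $P$ are zero. There $\theta$ and the private bits $u_X,u_Y$ are independent fair bits under $p$. In this stratum, the database covariance of $R$ and $u_Y$ equals the sample mean of $z$ times the empirical covariance of $\theta$ and $u_Y$. The substratum $R=1$ gives equal weight to the users of the stratum with $\theta=1$, and there we use the empirical covariance of $u_X$ and $u_Y$.

The frequencies of both strata, and the mean of $z$, converge to positive constants. By the central limit theorem, $\sqrt N$ times either empirical covariance converges to a nondegenerate normal variable. By Pinsker's inequality, the mutual information of two bits is at least their squared covariance. By data processing, $N$ times either information term is therefore bounded away from zero in probability. Since $N\lambda(NM)\to0$, claim (c) follows.

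**Every attribute is restless.** Let $X$ have parent set $Q$.

- Suppose $R\notin Q$. If some parent is not a twin of $X$, delete it by (a). Otherwise $Q$ is not full, so add $R$ by (c).
- Suppose $R\in Q$. If $Q\setminus\{R\}$ is full, delete $R$ by (b). Otherwise one of the other four attributes is missing, because together they are full. Add it by (c).

Now suppose that a DAG admits no improving addition or deletion. Then $R$ is its only sink, so $X_5$ has a child. If that child is an attribute, deleting the edge improves by (a). So the child is $R$. If the parent set of $R$ is full, deleting $X_5\to R$ improves by (b). If it is not full, adding an attribute improves by (c). This is a contradiction. ∎

## B Information in Sparse Databases

For binary nodes, let $p_V>0$ be the frequency of $V=1$, and let $o_{UV}$ be the frequency of $U=V=1$.

**Lemma 1** *Suppose that no three nodes equal 1 simultaneously, that $\sum_Vp_V\le1/4$, and that $\sum_{U\ne V}o_{UV}\le p_V/4$ for all $V$. Then for all distinct $X,Y$ and every set $P$ of other nodes,*

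$$I(X;Y\mid P)=o_{XY}\log\frac{o_{XY}}{p_Xp_Y}+O\Big(o_{XY}+p_Xp_Y+\sum_{Z\in P}\frac{o_{XZ}\,o_{YZ}}{p_Z}\Big),$$

*with an absolute implied constant and $0\log0=0$.*

*Proof.* Each configuration of $P$ contributes a $2\times2$ table. Let its total mass be $t$. Let $x$, $y$ and $k$ be the masses of $X=1$, of $Y=1$ and of both. If $xy=0$, the contribution is zero.

Otherwise suppose $x,y\le t/2$, and put $e=xy/t$. Each cell other than $(1,1)$ has an observed mass $a$ and an expected mass $b$ with $|a-b|=|k-e|$ and $b\ge\min(x,y)/2\ge|k-e|/2$. Since

$$a-b\le a\ln(a/b)\le(a-b)+(a-b)^2/b,$$

the table contributes $k\log(kt/(xy))+O(k+xy/t)$.

For the all-zero configuration, $t\in[3/4,1]$, $x/p_X\in[3/4,1]$, $y/p_Y\in[3/4,1]$ and $k=o_{XY}$. If only $Z\in P$ equals 1, then $t\ge3p_Z/4$, $x=o_{XZ}$, $y=o_{YZ}$ and $k=0$. In both cases $x,y\le t/2$. All other configurations have $x=y=0$. Summing proves the lemma. ∎

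## C Bounds on the Tolerance (Theorem 2)

**Part 1.** Put $\varepsilon=2/\log N$. Choose a DAG that maximizes

$$-\sum_XH(X\mid \mathrm{Pa}_X)-\varepsilon\cdot\#\text{edges}.$$

Deleting all parents of a node costs at most one bit, so no node has more than $1/\varepsilon$ parents. Any deletion therefore saves a penalty of at most

$$2^{1/\varepsilon}\lambda(N)=\frac{\log N}{2\sqrt N}\le\varepsilon,$$

where we use $N\ge256$. By maximality, an addition gains at most $\varepsilon$ bits of information, and a reversal gains no information in total. Hence every move has gain at most $\varepsilon$.

**Part 2.** Let $d=\lceil3\log N\rceil+2$ and $\delta=\lfloor N/(Cd^2)\rfloor/N$, for a large constant $C\ge256$. There are two groups of nodes, $R_i(\mathbb A,\mathbb B)$ and $S_i(\mathbb A,\mathbb C)$, for $i\le d$. We call $R_i$ and $S_i$ **partners**.

Each node ignores its second argument and indicates a set of $32d\delta N$ individuals of $\mathbb A$. Two sets share $w\delta N$ individuals, where $w=8$ within a group, $w=1$ for partners, and $w=0$ otherwise. No individual lies in three sets. Lemma 1 gives, for every $P$,

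$$I(X;Y\mid P)=w\omega+O(\delta),\qquad\text{where }\ \omega=\delta\log\frac1{d^2\delta}\ge\delta\log C.$$

Fix $C$ so that the error is at most $\omega/4$. Then $\omega=\Theta(1/\log^2N)$.

Take a sink of any DAG, let $Q$ be its parent set, and put $\pi=2^{|Q|}\lambda(N^3)$.

*Case 1: $Q$ meets the other group.* If $\pi\ge4\omega$, deleting a parent from that group gains at least $\pi/2-5\omega/4\ge3\omega/4$. If $\pi<4\omega$, then $|Q|\le3\log N$. So another node of the sink's own group is missing from $Q$, and adding it gains more than $3\omega$.

*Case 2: $Q$ lies in the sink's own group.* If $\pi\le\omega/4$, adding the partner gains at least $\omega/2$. Otherwise, for large $N$, the set $Q$ is nonempty. Deleting a parent then saves $2^{|Q|-1}\lambda(N^2)=\pi N/3\ge9\omega$ and loses at most $33\omega/4$.

Every DAG thus has a move of gain at least $\omega/2$. ∎

## D NP-Completeness (Theorem 3)

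**Membership.** Assume $N\ge3$. In a local optimum, every nonempty parent set $Q$ satisfies $2^{|Q|-1}\lambda(N^2)\le1$, since otherwise a deletion improves. For such a DAG, $2N^2$ times any gain is a sum of polynomially many logarithms of integers at most $N^2$, with polynomially bounded integer coefficients. Its sign is found by comparing two integers of polynomial length.

**Construction.** Deciding whether a graph $J$ has a Hamiltonian path between two given vertices $a\ne b$ is NP-complete [Garey and Johnson, 1979]. We may assume that $a$ and $b$ have degree at least one and all other vertices degree at least two. Arrange five copies of $J$ in a ring, joining $b$ in each copy to $a$ in the next. The resulting graph $J'$ has $d$ vertices and minimum degree at least two.

If $J$ has the required path, then $J'$ has a Hamiltonian path. Conversely, suppose that at most two disjoint paths cover $J'$. Some copy contains none of their endpoints. Only two edges leave that copy, so it is traversed by a Hamiltonian path from $a$ to $b$.

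Let $s=\max(36d,s_0)$ for a large constant $s_0$, and let $N=M=s^3$. Each vertex of $J'$ becomes an attribute that holds for $s$ users. Adjacent vertices share two users, and other pairs share none. The relationship $R$ holds between one fixed movie and a set of $s$ users, which shares nine users with each attribute. No user lies in three of these sets.

We have $\lambda(N)=3\log s/(2N)$ and $\lambda(N^2)=3\log s/N^2$. Lemma 1 gives three rules for attributes $X,Y$.

1. If $R\notin P$, then $N\Delta(X,Y\mid P)=(2w-\tfrac32\,2^{|P|})\log s+O(1)$, where $w=1$ for adjacent vertices and $w=0$ otherwise. This is positive exactly when $w=1$ and $P=\emptyset$.
2. $N^2\Delta(X,R\mid P)=(9-3\cdot2^{|P|})\log s+O(1)$. This is positive exactly when $|P|\le1$.
3. If $X,Y$ are adjacent, $R\in P$ and $|P|\le2$, then $N\Delta(X,Y\mid P)=2\log s+O(1)>0$.

For large $s_0$, all these gains exceed $N^{-2}$ in absolute value.

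**From an approximate optimum to a path.** Suppose that no addition or deletion gains more than $N^{-2}$. An attribute with parent set $Q$ cannot be a sink, for it would have one of the following moves.

- If $R\notin Q$ and $|Q|\ge2$, delete a parent (rule 1).
- If $R\notin Q$ and $|Q|\le1$, add $R$ (rule 2).
- If $R\in Q$ and $|Q|\ge3$, delete $R$ (rule 2).
- If $R\in Q$ and $|Q|\le2$, add a missing neighbor (rule 3).

So $R$ is the only sink, and all attributes are its ancestors. By rule 1, each attribute has at most one parent, which is adjacent to it in $J'$. By rule 2, $R$ has at most two parents. Follow parents backwards from these, cutting the second chain short if it meets the first. This covers $J'$ by at most two disjoint paths.

**From a path to an optimum.** Given a Hamiltonian path of $J'$, take the DAG with edges $v_1\to\dots\to v_d$, $v_{d-1}\to R$ and $v_d\to R$. By rules 1 and 2, all deletions and all acyclic additions have negative gain.

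Reversing $v_1\to v_2$ or $v_d\to R$ has gain exactly zero, because the deletion and the addition have the same conditioning set. Reversing another path edge is the sum of two negative gains. Reversing $v_{d-1}\to R$ creates a cycle. So the DAG is a local optimum. ∎

## E PSPACE-Hardness (Theorem 4)

### E.1 Prescribing Information Values

**Lemma 2** *Fix constants $K$ and $C$. Let $N\ge(2d)^{20K}$ be a sufficiently large power of two. Suppose we are given $d$ binary nodes and rationals $c(T)\in[0,C\lambda(N)]$ for all node sets with $2\le|T|\le K$. One can construct, in polynomial time, a table with $N$ rows such that for $|P|\le K-2$,*

$$I(X;Y\mid P)=\sum_{\{X,Y\}\subseteq T\subseteq P\cup\{X,Y\}}c(T)+O(N^{-4/3}).\tag{2}$$

*Proof.* Code values as $\pm1$, and let $\chi_T$ be the product of the coordinates in $T$. We use the standard construction of limited independence (cf. [Alon *et al.*, 1986]). Evaluate all polynomials of degree less than $2K$ at $d$ points of the smallest binary field with at least $d$ elements, and keep one bit of each value. This gives a list $\Omega$ of $W\le(2d)^{2K}\le N^{1/10}$ rows in which any $2K$ coordinates are uniform, and $W$ divides $N$.

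Let $\Omega_T$ consist of two copies of each row of $\Omega$ with $\chi_T=1$. For nonempty $T'$ of size at most $K$, the mean of $\chi_{T'}$ over $\Omega_T$ is the mean of $(1+\chi_T)\chi_{T'}$ over $\Omega$. This is 1 if $T'=T$ and 0 otherwise.

Take $k_T$ copies of $\Omega_T$, with $\beta_T=k_TW/N$ within $W/N$ of $\sqrt{2c(T)\ln2}$. For large $N$ we have $\sum_T\beta_T\le1$, and we fill the remaining rows with copies of $\Omega$. A set $F$ of at most $K$ nodes then has distribution $2^{-|F|}(1+\sum_{T\subseteq F}\beta_T\chi_T)$. Taylor expansion gives

$$H(F)=|F|-\sum_{T\subseteq F}\frac{\beta_T^2}{2\ln 2}+O(\lambda(N)^{3/2})=|F|-\sum_{T\subseteq F}c(T)+O(N^{-4/3}).$$

Equation (2) follows from $I(X;Y\mid P)=H(X,P)+H(Y,P)-H(X,Y,P)-H(P)$. ∎

### E.2 A Row of Automata

Fix a deterministic Turing machine that never leaves its input cells and whose halting problem is PSPACE-complete. Such a machine is obtained from linear space acceptance [Garey and Johnson, 1979] by looping instead of rejecting. Number its states from 1. We may assume that its head starts on the first cell and moves at every step.

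We represent each tape cell by an automaton of constant size. A cell has a left and a right **lock**. Adjacent cells share a lock, and at most one of them may hold it. A transition takes a free lock, releases a lock, or is internal. At each step an enabled transition of highest priority fires.

Table 3 lists the transitions. Every state also records the tape symbol. The state *start* holds no lock, and *head* holds both. Every other state faces left or right, holds the lock behind it, and acts on the lock in front. Transitions to indices beyond the number of machine states are omitted.

| State | Action | Priority | Next state |
|---|---|---|---|
| start | take right lock | 6 | head(initial state) in the first cell, otherwise wait(0) facing left |
| head($j$), unless the machine halts | internal: write, and face the direction of motion | 1 | send(next machine state) |
| send($j$) | release | 1 | pause($j$) |
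| pause($j$) | internal | 2 | retake($j-1$) if $j>1$, otherwise wait(0) |
| retake($j$) | take | 5 | send($j$) |
| wait($i$) | take | 3 | reply($i+1$) |
| reply($i$) | release | 1 | test($i$) |
| test($i$) | take | 4 | head($i$) |
| test($i$) | internal | 2 | wait($i$) |

Table 3: The automaton of a tape cell.

After the priority-6 transitions, one cell is the head. All others are in wait(0), face the head, and are blocked.

Suppose that $X$ is in send($j$) and faces a cell $Z$ in wait($i$). The priorities force four steps: $X$ releases, $Z$ takes, $X$ leaves pause, and $Z$ releases. There are then two cases.

- If $j>1$, then $X$ takes the lock and $Z$ makes its internal transition. The states are now send($j-1$) and wait($i+1$).
- If $j=1$, then $Z$ takes the lock and enters head($i+1$), while $X$ is blocked in wait(0).

All other cells stay blocked throughout. Starting from $i=0$, this passes the machine state to $Z$ in unary. So the row simulates the machine, and it runs out of enabled transitions exactly when the machine halts.

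### E.3 States as Parent Sets

Each cell becomes a node $X$ with its own set $U_X$ of **optional parents**. These are two lock nodes, a marker $m_q$ for each state $q$, and some fresh nodes for each transition. State $q$ is represented by the set $S_q\subseteq U_X$ consisting of $m_q$ and the locks held, with $R$ as a further parent.

Consider a transition from $q$ to $q'$; note that $q'\neq q$. If $q'$ holds $k\le2$ locks, the fresh nodes are $x_1,\dots,x_{4-k}$. The transition is represented by the following path, where $S$ is the current set of optional parents.

1. Add or delete the lock node, unless the transition is internal. Then add $x_1,\dots,x_{4-k}$ in order. Now $|S|=5$.
2. Delete $R$.
3. Add $m_{q'}$, delete $m_q$, and delete $x_1$. The sizes of $S$ are 6, 5 and 4.
4. Add $R$.
5. Delete $x_2,\dots,x_{4-k}$ in order. Now $S=S_{q'}$.

One more path starts from $S=\emptyset$ without $R$, adds $R$, and then adds $m_{\rm start}$.

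Call two sets **adjacent** if they differ in one element. Sets visited with $R$ present are adjacent only if they are consecutive on a path. Indeed, each nonempty one contains exactly one marker. Those with marker $m_q$ lie on paths from or to $S_q$ that change pairwise disjoint sets of nodes, each node once. (Each state has at most one transition that changes a lock.) The only singleton visited is $\{m_{\rm start}\}$.

The same holds for sets visited with $R$ absent. Each nonempty one contains the node $x_2$ of its own transition and of no other, and step 3 changes three distinct nodes.

We can therefore define functions $\varphi_1$ (for $R$ present) and $\varphi_0$ (for $R$ absent) on the subsets of $U_X$ as follows.

- Put $\varphi_1(S_q)=0$, and put $\varphi_0=0$ at the beginning of each step 3.
- The first change of a transition raises $\varphi_1$ by the priority of the transition.
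- Every other change of $S$ along a path raises the applicable function by 10.
- All remaining values are $-100$.

The values fixed by the first three rules are at least $-30$. From such a set, only a forward step along a path raises the applicable function. Define coefficients $\mu_i$ by $\varphi_i(S)=\sum_{S'\subseteq S}\mu_i(S')$.

### E.4 The Database

The **main nodes** are the cells, their optional parents, and $R$. Let $B=4+\max_X|U_X|$, which is a constant greater than 6. Each main node $V$ has a list $p_1,\dots,p_b$ of **permanent parents**, with $b=2$ for cells and $b=B$ otherwise. These are new nodes, called the **tags** of $V$, with one exception. If $V$ is a lock node of $X$ on the side of a neighbor $Z$, then $p_B=Z$. Tags are numbered before main nodes. The total number $d$ of nodes is linear in the tape length.

Choose $N=d^{O(1)}$ as in Lemma 2 with $K=B+2$. Put $\ell=\lambda(N)$ and $\eta=1/(2N)$, so that

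$$2\lambda(2N)=\ell+\eta,\qquad \eta=o(\ell).$$

Let $\Gamma=2^{B+1}$. For a cell $X$, write $T_X=\{X,p_1,p_2\}$. For main nodes $V$, cells $X$ and nonempty $S\subseteq U_X$, set

$$\begin{aligned}
c(\{V,p_1,\dots,p_j\})&=\Gamma\ell\qquad(1\le j\le b),\\
c(T_X\cup\{R\})&=48\ell,\\
c(T_X\cup S)&=4\ell+\kappa\mu_0(S),\\
c(T_X\cup S\cup\{R\})&=4\eta+\kappa(\mu_1(S)-\mu_0(S)).
\end{aligned}$$

All other coefficients are zero. Here $\kappa$ is a small positive constant times $\eta$, chosen so that no coefficient is negative.

The rows given by Lemma 2 are the users. There are two movies, and $R$ takes the tabulated value for both. All other nodes are attributes. The error in (2) is $o(\kappa)$, and we take $N$ large enough that it cannot affect the strict comparisons below.

Suppose that a cell $X$ has its two tags and the set $S$ as parents, and possibly $R$. By (1) and (2), adding $y\in U_X\setminus S$ has gain

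$$\kappa\big(\varphi_i(S\cup\{y\})-\varphi_i(S)\big)+o(\kappa),\tag{3}$$

where $i=1$ if $R$ is a parent and $i=0$ otherwise. Indeed, the terms not involving $\kappa$ sum to $2^{|S|+2}(\ell+i\eta)$, which is exactly the penalty. Adding $R$ has gain

$$(48-2^{|S|+1})\,\ell+O(\eta).\tag{4}$$

This exceeds $15\ell$ when $|S|\le4$, and is below $-15\ell$ when $|S|\ge5$.

### E.5 The Run of Greedy Hill Climbing

We show inductively that the search first adds all permanent parents, each list in order, and afterwards changes only edges from $U_X\cup\{R\}$ to cells $X$. In such graphs tags have no parents, and a tag of $V$ is a parent of $V$ only.

Every set with a nonzero coefficient is either a pair $\{V,p_1\}$ or contains two tags of one main node. So the sum in (2) is zero for every addition except three kinds:

- adding the next permanent parent of a node;
- adding $V\to p_1$, where $p_1$ is the first tag of $V$;
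- adding a member of $U_X\cup\{R\}$ to a cell $X$ that has both tags.

All other additions have negative gain. No node has more than $B$ parents, so all penalties are at most $2^B\ell$.

**Permanent edges stay.** Deleting one loses at least $\Gamma\ell-o(\kappa)$ in information, which exceeds any penalty. A reversal recovers a coefficient only for an edge $p_1\to V$. If this is the only parent of $V$, the reversal has gain exactly zero. Otherwise it loses at least two coefficients $\Gamma\ell$ and recovers one, so its gain is negative.

**Permanent edges come first.** While a list is incomplete, adding its next member creates no cycle and gains at least $2^B\ell-o(\kappa)$. This exceeds (3) and (4). The only other competitor is $V\to p_1$ for a parentless $V$. It ties exactly with $p_1\to V$, and the tie rule rejects it.

**Optional edges are never reversed.** Deleting $y\to X$, for $y\in U_X\cup\{R\}$, saves a penalty of at most $2^{B-2}\ell$. Adding $X\to y$ collects no coefficient and costs at least $2^B\lambda(2N)\ge2^{B-1}\ell$.

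**Acyclicity implements the locks.** The lock node of $X$ on the side of $Z$ is a child of $Z$. It can become a parent of $X$ unless $Z$ is a descendant of $X$. Since the cells form a row, this happens exactly when $Z$ has its own node for the same lock as a parent. The remaining optional parents and $R$ have only tags as ancestors, so they are always available.

Once the lists are complete, the improving moves are therefore governed by (3) and (4). By (4), toggling $R$ improves exactly where the paths prescribe it, and there it dominates all moves of type (3). Elsewhere, by (3), the only improving moves are forward steps along the paths.

Up to $o(\kappa)$, starting a transition gains its priority times $\kappa$, which is at most $6\kappa$. Every other forward step gains at least $10\kappa$. Hence all cells first reach *start*. After that, the search repeatedly chooses an enabled transition of highest priority and completes it before starting another.

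The search thus simulates the automata of Section E.2, and halts exactly when the machine does. The database is constructed in polynomial time, parent sets have size at most $B$, and every move made gains at least $\kappa/2=\Omega(1/N)$. No reversal is ever chosen, so the run is the same without reversals. Applying the construction to a machine that counts in binary and then halts gives runs of length $2^{\Omega(d)}$. ∎

## References

[Alon *et al.*, 1986] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

[Bodewes and Scutari, 2020] T. Bodewes and M. Scutari. Learning Bayesian networks from incomplete data with the node-average likelihood. arXiv:2004.14441, 2020.

[Chickering, 1996] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer, 1996.

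[Chickering *et al.*, 2004] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

[Fabrikant and Papadimitriou, 2008] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *SODA*, 2008.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Jensen and Neville, 2002] D. Jensen and J. Neville. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*, 2002.

[Liu and Constantinou, 2022] Y. Liu and A. C. Constantinou. Greedy structure learning from data that contain systematic missing values. *Machine Learning*, 111, 2022.

[Meek, 2001] C. Meek. Finding a path is harder than finding a tree. *JAIR*, 15, 2001.

[Monderer and Shapley, 1996] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1), 1996.

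[Nielsen *et al.*, 2003] J. D. Nielsen, T. Kočka, and J. M. Peña. On local optima in learning Bayesian networks. In *UAI*, 2003.

[Ordyniak and Szeider, 2013] S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 46, 2013.

[Schulte and Gholami, 2017] O. Schulte and S. Gholami. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, pages 2693–2700, 2017.
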